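# Minimal unbiased covariate sets under generic logistic treatment assignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-step procedure of de Luna and Waernbaum retains the covariates that predict the treatment and then, among these, the ones that predict the outcome. Known minimality results say that a smaller set would violate a conditional independence. Such a set could still give the correct effect, because biases may cancel between strata or between treatment arms. We show that this cancellation is exceptional. Fix any distribution of the covariates and of square integrable potential outcomes. Let the treatment be unconfounded and follow a logistic model whose regressors have all exponential moments and include an intercept and a main effect of each covariate used. For all coefficients outside a closed null set, the population version of the procedure returns a set that gives the correct average treatment effect, while every proper subset gives a wrong one. No graph, faithfulness or positive covariate density is assumed. If the regressors are bounded and span the squared main effects, the result extends to different sets in the two arms. For the effect on the treated, with bounded regressors and outcome, we also bound the bias from below, with high probability over the coefficients.

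Keywords: Adjustment sets, Bias cancellation, Matching estimators, Potential outcomes.
JEL: C14

## 1 Introduction

In an observational study, the effect of a binary treatment can be estimated by matching if the assignment is unconfounded given the pre-treatment variables. Matching deteriorates as the number of continuous covariates grows (Abadie & Imbens 2006). One would therefore like a set of covariates which gives the right effect and from which nothing can be removed.

For this purpose, de Luna & Waernbaum (2005) proposed two algorithms of two steps each. Assuming a directed acyclic graph (DAG), they proved that each identifies a uniquely defined minimal d-separator of the treatment and a potential outcome. De Luna, Waernbaum & Richardson (2011) showed under weak transitivity that no single covariate can be dropped from the output of an iterated version. The strongest result of this kind that we know is Theorem 2 of Guo, Lundborg & Zhao (2022). It assumes a positive density and faithfulness to a causal DAG, possibly with unobserved nodes, and concludes that unconfoundedness fails for every proper subset of that output. Luo, Qin & Zhu (2024) study the recovery of all sets for which unconfoundedness holds.

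These results concern conditional independence. The bias of matching is a single number, obtained by averaging over strata and taking a difference between arms. It can be zero when unconfoundedness fails, even for a faithful distribution (Example 14). A set that violates the graphical adjustment criterion is biased in *some* model compatible with the graph (Shpitser, VanderWeele & Robins 2010). Faithfulness is typical when *all* the mechanisms of a DAG vary (Meek 1995; Boeken, Forré & Mooij 2026). Neither fact determines which sets are biased in a given population of covariates and outcomes.

In this paper that population is fixed and need not follow any graph. Only the finitely many coefficients of a logistic assignment model vary, under the conditions of Definition 1. We prove the following for subsets of the predictors of the treatment.

1. For almost all coefficients, a subset gives the correct average effect if and only if it passes the second step of the algorithm, formulated for conditional means (Theorem 6). Every proper subset of the selected set is therefore biased. With bounded regressors that span the squared main effects, the two arms may use different subsets.
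2. With such regressors and non-degenerate covariates, and again for almost all coefficients, two different subsets give the same effect on the treated only if both give the correct one (Theorem 11).
3. With bounded regressors and outcome and uniformly drawn coefficients, the bias for the effect on the treated has a high-probability lower bound. The bound depends on the population only through one residual covariance (Theorem 12).

Bierens (1990) and Stinchcombe & White (1998) showed that a generic exponential or logistic function detects any non-zero conditional mean. Their results apply to expressions that are linear in that function. The bias is a difference of averages of ratios, and our main work is to exclude cancellation between these ratios.

Section 2 gives the framework and Section 3 the assignment model, with three lemmas on cancellation. Section 4 contains the main theorem and the algorithms. Section 5 treats the comparison of sets and the size of the bias. Section 6 covers chain graphs and gives examples, and Section 7 discusses limitations.

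## 2 Framework: Model and estimands

### 2.1 The Rubin model

Let $T\in\{0,1\}$ be the treatment, $Y_0,Y_1$ the potential outcomes and $X=(X_1,\dots,X_p)$ real covariates. We observe $(X,T,Y_T)$. For $S\subseteq\{1,\dots,p\}$, write $X_S=(X_i)_{i\in S}$. "A function of $X_S$" means almost surely equal to a measurable function of $X_S$. We assume, for $j=0,1$:

(A.1) $Y_j\perp\!\!\!\perp T\mid X$.

(A.2) $E(Y_j^2)<\infty$.

### 2.2 Bias due to undermatching

Matching for $X_S$ replaces $E(Y_j)$ by
$$\mu_j(S)=E\{E(Y_j\mid T=j,X_S)\}.$$
Put $b_j(S)=\mu_j(S)-E(Y_j)$. Throughout, bias means this population error, and not the finite sample error from inexact matches.

If arm $j$ is adjusted for $S_j$, the bias for the average effect $E(Y_1-Y_0)$ is $b_1(S_1)-b_0(S_0)$.

The effect on the treated, $E(Y_1-Y_0\mid T=1)$, is replaced by
$$E(Y_1\mid T=1)-E\{E(Y_0\mid T=0,X_S)\mid T=1\}.$$
Splitting $\mu_0(S)$ and $E(Y_0)$ according to $T$ shows that the resulting bias is
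$$-b_0(S)/P(T=1). \tag{1}$$
Results on $b_0$ are therefore also results on the effect on the treated.

## 3 Modeling the assignment

### 3.1 Logistic families

Let $\Lambda(x)=1/(1+e^{-x})$.

**Definition 1** *Let $A\subseteq\{1,\dots,p\}$ contain every covariate that is a function of $X_A$. A vector $\phi=(\phi_1,\dots,\phi_d)$ of functions of $X_A$ is a system of regressors on $A$ if*

- *$E(e^{c|\phi|})<\infty$ for all $c>0$, and*
- *for every $i\in A$, one component of $\phi$ is a one-to-one measurable function $\psi_i$ of $X_i$, called its main effect.*

The vectors $\phi$ and $X_A$ then generate the same $\sigma$-field. We fix the distributions of $(X,Y_0)$ and $(X,Y_1)$, and let the assignment vary as follows.

(A.3) For a system of regressors on $A$ and a parameter $\theta=(u,\eta)\in\mathbb R^{1+d}$,
$$P(T=1\mid X)=\Lambda(u+\eta\cdot\phi).$$

The analyst need not know $A$ or $\phi$. Some results use a further condition.

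(A.4) $\phi$ is bounded, and each $\psi_i^2$ lies in the linear span of $1,\phi_1,\dots,\phi_d$.

Ordinary logistic regression on bounded or Gaussian covariates satisfies (A.3), once $A$ is closed as in Definition 1. With binary covariates it also satisfies (A.4). Any propensity score bounded away from 0 and 1 belongs to a family satisfying both: take as regressors its log-odds, the functions $\arctan X_i$, and their squares.

A statement holds *generically* if it holds for all $\theta$ outside a closed set of Lebesgue measure zero. This set may depend on the fixed distributions.

### 3.2 The bias as an average over strata

Put $m_j=E(Y_j\mid X_A)$. By (A.1) and (A.3), this equals the observable regression $E(Y_j\mid X_A,T=j)$. For $S\subseteq A$, define the residual
$$r_j=r_j(S)=m_j-E(m_j\mid X_S).$$
It does not depend on $\theta$, and it vanishes exactly when $m_j$ is a function of $X_S$.

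Let $\Psi=(\psi_i)_{i\in S}$. Write $P_z$ and $E_z$ for the conditional law of $X_A$ and the conditional expectation in the stratum $\Psi=z$. For almost every $z$, under $P_z$, we have $\Psi=z$, the $r_j$ are square integrable with mean zero, and $\phi$ has all exponential moments. We discard the other $z$.

With $p_1=\Lambda(u+\eta\cdot\phi)$ and $p_0=1-p_1$,
$$b_j(S)=E\{R_j(\Psi;u,\eta)\},\qquad R_j(z;u,\eta)=\frac{E_z(r_jp_j)}{E_z(p_j)}. \tag{2}$$
If $\eta+\beta$ denotes $\eta$ with $\beta\in\mathbb R^S$ added to the coefficients of $\Psi$, then
$$R_j(z;u,\eta+\beta)=R_j(z;u+\beta\cdot z,\eta). \tag{3}$$

We need a bound for complex parameters. If $|\operatorname{Im}\zeta|<\pi/3$, then
$$|\arg\Lambda(\zeta)|<\pi/3,\qquad \Lambda(\operatorname{Re}\zeta)\le|\Lambda(\zeta)|\le2\Lambda(\operatorname{Re}\zeta).$$
For real $u$ and $x$, we also have $e^{-|x|}\le\Lambda(u+x)/\Lambda(u)\le e^{|x|}$. Hence, if $|\operatorname{Im}(u+\eta\cdot\phi)|<\pi/3$ and $|\operatorname{Re}\eta|\le c$, Jensen's inequality gives
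$$|R_j(z;u,\eta)|\le\frac{2E_z|r_jp_j|}{E_z|p_j|}\le4E_z(|r_j|e^{c|\phi|})\,E_z(e^{c|\phi|}). \tag{4}$$
The last bound is free of $u$. By Hölder's inequality it is integrable over $z$, even after multiplication by $e^{c'|z|}$ for any $c'$.

It follows that $b_j(S)$ is finite, continuous in $\theta$, and real analytic in $u$. If $\phi$ is bounded, it is real analytic in $\theta$. In that case Cauchy's estimates give bounds of the form (4) for the derivatives of $R_j$, so (2) may be differentiated under the expectation.

We use repeatedly that a real analytic function on $\mathbb R^n$ which vanishes on a set of positive measure vanishes everywhere. The next lemma is essentially due to Bierens (1990).

**Lemma 2** *Let the vector $V$ have all exponential moments and let $r$ be square integrable. Suppose that $E(re^{t\cdot V})=0$ on a set of $t$ of positive measure, or that $E\{rg(V)\}=0$ for all polynomials $g$. Then $E(r\mid V)=0$.*

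**Proof.** The function $t\mapsto E(re^{t\cdot V})$ is entire, and in either case it is identically zero. Take $t$ imaginary and use uniqueness of the Fourier transform. ■

### 3.3 Three lemmas on cancellation

The first lemma separates the strata. Its proof uses the Fourier slice argument from the theory of the Radon transform (Helgason 1999).

**Lemma 3** *Let $\Psi$ be a random vector in $\mathbb R^n$. Let $R(z,u)$ be jointly measurable and continuous in $u$, with $|R(z,u)|\le M(z)$ and $E\{M(\Psi)e^{c|\Psi|}\}<\infty$ for all $c$. Suppose that*
$$E\{R(\Psi,a+\beta\cdot\Psi)\}=0$$
*for all real $a$ and all $\beta$ in a set of positive measure. Then $R(z,\cdot)$ is constant for almost every $z$ under the law of $\Psi$.*

**Proof.** The case $n=0$ is immediate. Let $\mathcal G$ be the class of Schwartz functions whose Fourier transform has compact support not containing 0. For $g\in\mathcal G$, put
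$$R_g(z,\zeta)=\int R(z,v)g(\zeta-v)\,dv.$$
By the Paley–Wiener estimate, this is entire in $\zeta$ and bounded by $CM(z)e^{C|\operatorname{Im}\zeta|}$. Thus $F(a,\beta)=E\{R_g(\Psi,a+\beta\cdot\Psi)\}$ is entire. By Fubini's theorem it vanishes for all real $a$ and the given $\beta$. Hence $F\equiv0$.

Choose an even $g_1\in\mathcal G$ with $g*g_1=g$, and any $\chi\in C_c^\infty(\mathbb R^n)$. Define a Schwartz function $k$ on $\mathbb R^{1+n}$ by
$$\hat k(\omega,\xi)=\hat g_1(\omega)\chi(\xi/\omega),$$
with value zero near $\omega=0$. The image of $k(a,\beta)\,da\,d\beta$ under $(a,\beta)\mapsto a+\beta\cdot z$ has Fourier transform $\hat k(\omega,\omega z)=\hat g_1(\omega)\chi(z)$. Its density is therefore $\chi(z)g_1$, and
$$0=\int Fk=E\Big\{\chi(\Psi)\int R_g(\Psi,v)g_1(v)\,dv\Big\}=E\{\chi(\Psi)R_g(\Psi,0)\}.$$

So $R_g(\Psi,0)=0$ almost surely. Using a countable $L^1$-dense subset of $\mathcal G$, we obtain this for all $g\in\mathcal G$ outside a single null set. For the remaining $z$, the distributional Fourier transform of $R(z,\cdot)$ is supported in $\{0\}$. Then $R(z,\cdot)$ is a bounded polynomial, and hence constant. ■

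Lemma 3 leaves open that each stratum has a non-zero bias which does not vary with the intercept, and that these biases average to zero. The second lemma excludes this.

**Lemma 4** *Let $\phi$ have all exponential moments, and let $r_0,r_1$ be square integrable functions of $\phi$ with mean zero. Suppose that, for all $\eta$ in a set of positive measure,*
$$\frac{E(r_1p_1)}{E(p_1)}-\frac{E(r_0p_0)}{E(p_0)}$$
*does not depend on $u$. Then $r_0=r_1=0$.*

**Proof.** *Step 1: moment identities.* Call the constant $c(\eta)$, and let primes denote an independent copy. Clearing denominators gives
$$E[\{r_1-r_0'-c(\eta)\}\,p_1p_0']=0 .$$
With $s=e^u$ and $w=e^{\eta\cdot\phi}$, we have $p_1p_0'=sw/\{(1+sw)(1+sw')\}$. Each derivative in $s\ge0$ is bounded by a polynomial in $w,w'$. Differentiating at $s=0$ therefore gives
$$E\Big[\{r_1-r_0'-c(\eta)\}\sum_{i=0}^{n-1}w^{n-i}(w')^i\Big]=0,\qquad n\ge1. \tag{5}$$
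For $n=1$ this says that $c(\eta)=E(r_1w)/E(w)$. Define $c$ everywhere by this formula, so that $c(0)=0$. The left side of (5) is then real analytic in $\eta$, and (5) holds for all $\eta$.

Fix $v\in\mathbb R^d$. Put $V=v\cdot\phi$, $\Delta=V-V'$ and $\eta=tv$, and write $c(t)$ for $c(tv)$. For a polynomial $g$, let $Dg=\{g(V)-g(V')\}/\Delta$. This is a symmetric polynomial in $V,V'$, equal to the derivative of $g$ at $V$ when $V=V'$. With $K(x)=x/(1-e^{-x})$, the geometric sum in (5) equals
$$K(t\Delta)\sum_{k\ge1}\frac{n^kt^{k-1}}{k!}D(x^k).$$
Expand (5) in powers of $t$, as the exponential moments allow. Each coefficient is a polynomial in $n$ that vanishes at all positive integers, so the coefficient of each $n^k$ is zero. Consequently, for every polynomial $g$,
$$E[\{r_1-r_0'-c(t)\}K(t\Delta)Dg]=0 \tag{6}$$
as a formal power series in $t$.

*Step 2: the two residuals agree given $V$.* By symmetry, the constant term of (6) for $g=x^k$ reads
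$$\sum_{i=0}^{k-1}E\{(r_1-r_0)V^i\}\,E(V^{k-1-i})=0 .$$
By induction, $r_1-r_0$ is orthogonal to all powers of $V$. Lemma 2 shows that $E(r_1\mid V)=E(r_0\mid V)$. Call this variable $r$. It may replace both $r_1$ and $r_0$ in (6).

Write $K(x)=x/2+H(x)$, where
$$H(x)=\tfrac x2\coth\tfrac x2=1+\frac{x^2}{12}-\frac{x^4}{720}+\cdots$$
is even. Terms that change sign when the two copies are exchanged have mean zero. Also $E[(r-r')\{g(V)-g(V')\}]=2E\{rg(V)\}$. Thus (6) reduces to
$$t\,E\{rg(V)\}=c(t)\,E\{H(t\Delta)Dg\}. \tag{7}$$

*Step 3: the common residual is zero.* Suppose that $r\ne0$. By Lemma 2, the functional $\ell(g)=E\{rg(V)\}$ on polynomials is non-zero. By (7), the series $c(t)$ is then non-zero. Formal power series have no zero divisors, so $\ell(g)=0$ implies
$$E(Dg)=E(\Delta^2Dg)=E(\Delta^4Dg)=0. \tag{8}$$

Let $q_k(x)=E\{(x-V')^k\}$, a monic polynomial of degree $k$. The last two expressions in (8) equal $2E\{g(V)q_1(V)\}$ and $2E\{g(V)q_3(V)\}$. Both functionals vanish on the kernel of $\ell$, so both are multiples of $\ell$. Some non-trivial combination $q$ of $q_1$ and $q_3$ is therefore orthogonal to every polynomial, including itself. Thus $q(V)=0$, and $V$ takes at most three values.

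Choose a polynomial $g$ with value 0 and derivative 1 at each of these values. Then $\ell(g)=0$, but $E(Dg)=P(V=V')>0$. This contradicts (8).

We have shown that $E(r_j\mid v\cdot\phi)=0$ for every $v$. Hence $E(r_je^{v\cdot\phi})=0$ for every $v$, and Lemma 2 gives $r_j=0$. ■

The third lemma allows us to compare different stratifications. For $f$ in the span of $1,\phi_1,\dots,\phi_d$, let $\partial_f$ be the derivative in a direction of $\theta$ that adds $f$ to the index $u+\eta\cdot\phi$. Under (A.4), define
$$\mathcal D_i=\partial_1\partial_{\psi_i^2}-\partial_{\psi_i}\partial_{\psi_i},\qquad i\in A,$$
where $\partial_1$ is the derivative in the intercept. Operators of this type describe the ranges of integral transforms, an idea that goes back to John (1938).

**Lemma 5** *Assume (A.1–A.4), and let $S\subseteq A$ and $i\in A$.*

*(a) If $i\in S$, then $\mathcal D_ib_j(S)\equiv0$.*

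*(b) If $\mathcal D_ib_j(S)\equiv0$, then in almost every stratum of $S$ either $r_j(S)=0$ or $X_i$ is constant.*

**Proof.** If $\psi_i$ equals a constant $x$ in a stratum, then $\partial_{\psi_i}=x\partial_1$ and $\partial_{\psi_i^2}=x^2\partial_1$ there. Together with (2), this proves (a).

For (b), take $j=1$. The other case follows on replacing $\theta$ by $-\theta$. Write $r=r_1$, $R=R_1$, $x=\psi_i$ and $k=p_0p_1$. The operator $\mathcal D_i$ annihilates both $E_z(rp_1)$ and $E_z(p_1)$. The quotient rule then gives
$$\mathcal D_iR=-\frac{E_z\{(r-R)\,kk'(x-x')^2\}}{\{E_z(p_1)\}^2}, \tag{9}$$
with an independent copy drawn from $P_z$.

The function $\mathcal D_iR$ inherits property (3). Apply Lemma 3 to it for each rational $\eta$, and use continuity in $\eta$. For almost every $z$, we find that $\mathcal D_iR$ is constant in $u$ for all $\eta$. By (9), it tends to zero as $u\to\infty$, so $\mathcal D_iR\equiv0$. Fix such a stratum in which $x$ is not constant, and drop the subscript $z$.

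*Case 1: $x$ is not concentrated on two points.* Multiply (9) by $e^{2u}$ and let $u\to\infty$. Since $R\to0$,
$$E\{r\,yy'(x-x')^2\}=0,\qquad y=e^{-\eta\cdot\phi}.$$
By (A.4), we may replace $y$ by $ye^{sx+tx^2}$ for any $s,t$. Put $h(x)=E(ry\mid x)/E(y\mid x)$. After symmetrization, Lemma 2 shows that
$$\{h(x)+h(x')\}\,E(y\mid x)\,E(y'\mid x')\,(x-x')^2$$
has conditional mean zero given $(x+x',x^2+x'^2)$. This vector determines the unordered pair $\{x,x'\}$, and the expression is symmetric. So the expression itself is zero, and $h(x)=-h(x')$ almost surely on $\{x\ne x'\}$.

Given $x$, two further copies differ from $x$ and from each other with positive probability. For such a triple, $h(x)=-h(x')=h(x'')=-h(x)$. Hence $h=0$. Thus $E(ry)=0$ for every $\eta$, and $r=0$ by Lemma 2.

*Case 2: $x$ takes two values $x_+,x_-$.* Let $I_\pm$ be their indicators and $\pi_\pm$ their probabilities. Fix $\eta$ and consider the indices $u_+I_++u_-I_-+\eta\cdot\phi$, which belong to the family within this stratum. In these coordinates,
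$$\mathcal D_i=(x_+-x_-)^2\,\partial^2/\partial u_+\partial u_- .$$
Each $\alpha_\pm=E(p_1I_\pm)$ is an increasing diffeomorphism of $u_\pm$ onto $(0,\pi_\pm)$. Write $E(rp_1I_\pm)=F_\pm(\alpha_\pm)$. Since the mixed derivative of $R$ vanishes,
$$R=\frac{F_+(\alpha_+)+F_-(\alpha_-)}{\alpha_++\alpha_-}=f_+(\alpha_+)+f_-(\alpha_-)$$
for smooth functions $f_\pm$.

Multiply by the denominator and take the mixed derivative in $\alpha_+,\alpha_-$. The derivatives of $f_+$ and $f_-$ sum to zero, so $R=c_1(\alpha_+-\alpha_-)+c_2$, with constants depending on $\eta$. Letting $\alpha_\mp\to0$ gives
$$F_\pm(\alpha)=\pm c_1\alpha^2+c_2\alpha .$$

Let $E_\pm$ denote expectation given $I_\pm=1$. Letting $\alpha\to\pi_\pm$ gives $E_\pm(r)=\pm c_1\pi_\pm+c_2$. For $r_\pm=r-E_\pm(r)$, it follows that
$$\frac{E_\pm(r_\pm p_1)}{E_\pm(p_1)}-\frac{E_\pm(r_\pm p_0)}{E_\pm(p_0)}=\frac{E_\pm(r_\pm p_1)}{E_\pm(p_1)E_\pm(p_0)}=\mp c_1\pi_\pm .$$
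For every $\eta$ this is free of the intercept. Lemma 4 gives $r_\pm=0$ on $\{I_\pm=1\}$. Then $c_1=0$ and $r=c_2$ throughout the stratum. As $E(r)=0$, we conclude that $r=0$. ■

## 4 Theory for the identification of covariates

### 4.1 Unbiased sets

**Theorem 6** *Assume (A.1–A.3). Generically, the following hold for all $S,S_0,S_1\subseteq A$.*

*(i) For $j=0,1$: $\mu_j(S)=E(Y_j)$ if and only if $m_j$ is a function of $X_S$.*

*(ii) $\mu_1(S)-\mu_0(S)=E(Y_1-Y_0)$ if and only if both $m_0$ and $m_1$ are functions of $X_S$.*

*(iii) If (A.4) also holds, then $\mu_1(S_1)-\mu_0(S_0)=E(Y_1-Y_0)$ if and only if $m_j$ is a function of $X_{S_j}$ for $j=0,1$.*

*The "if" statements hold for every $\theta$.*

**Proof.** The "if" statements follow from (2). There are finitely many choices of sets, and each bias is continuous in $\theta$. It therefore suffices to show that, if a bias vanishes on a set of positive measure, then the corresponding residuals are zero.

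(ii) Suppose that $b_1(S)-b_0(S)$ vanishes on a set of positive measure. Let $\mathcal E$ be the closed set of $\eta$ at which it vanishes for all $u$. By Fubini's theorem and analyticity in $u$, the set $\mathcal E$ has positive measure. By Fubini's theorem again, for almost every $\eta\in\mathcal E$ the set $\{\beta\in\mathbb R^S:\eta+\beta\in\mathcal E\}$ has positive measure.

For such $\eta$, equations (2) and (3) allow us to apply Lemma 3. Thus $(R_1-R_0)(z;\cdot,\eta)$ is constant for almost every $z$. Constancy can be checked at rational $u$, so it is a measurable condition on $(z,\eta)$. Hence, for almost every $z$, it holds for almost every $\eta\in\mathcal E$. Lemma 4, applied under $P_z$, gives $r_0(S)=r_1(S)=0$.

(i) Apply (ii) with the other potential outcome replaced by zero.

(iii) Suppose that $b_1(S_1)-b_0(S_0)$ vanishes on a set of positive measure. Being real analytic, it vanishes everywhere. For $i\in S_0$, Lemma 5(a) gives
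$$\mathcal D_ib_1(S_1)=\mathcal D_ib_0(S_0)\equiv0.$$

Put $U=S_0\cup S_1$. Let $G$ be the union of the strata of $S_1$ in which $X_U$ is constant. On $G$, conditional expectations given $X_U$ and given $X_{S_1}$ agree. Outside $G$, Lemma 5(b) gives $r_1(S_1)=0$, and hence also $r_1(U)=0$. Therefore $r_1(U)=r_1(S_1)$ and, by (2), $b_1(U)\equiv b_1(S_1)$.

In the same way, $r_0(U)=r_0(S_0)$ and $b_0(U)\equiv b_0(S_0)$. So $b_1(U)-b_0(U)\equiv0$, and the proof of (ii) shows that both residuals vanish. ■

### 4.2 Identification algorithms

Table 1 states the algorithms of de Luna & Waernbaum (2005) in terms of conditional means. They used this form in their application, under the working assumption that mean independence implies independence. We do not need that assumption.

Among the sets $C$ having some property, call $C$ *coarsest* if $\sigma(X_C)$ is minimal up to null sets. This accommodates exact relations between covariates, such as that between earnings and an indicator of zero earnings.

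**Table 1: Selection based on conditional means.**

| | Algorithm A, output $Q_j$ | Algorithm B, output $Z_j$ |
|---|---|---|
| Step 1 | Choose a coarsest $C$ such that $E(T\mid X)$ is a function of $X_C$. | Choose a coarsest $C$ such that $E(Y_j\mid X,T=j)$ is a function of $X_C$. |
| Step 2 | Visit each element of $C$ once. Delete it if $E(Y_j\mid X_C,T=j)$ is a function of the covariates that would remain. | Visit each element of $C$ once. Delete it if $E(T\mid X_C)$ is a function of the covariates that would remain. |

Algorithm A yields a common set $Q$ for the two arms if an element is deleted only when both regressions allow it.

**Proposition 7** *Under (A.3), generically, Step 1 of Algorithm A returns a set $C\subseteq A$ with $\sigma(X_C)=\sigma(X_A)$ up to null sets. If no covariate is a function of the others, then $C=A$.*

**Proof.** For each $C$, the $\theta$ for which $u+\eta\cdot\phi$ is a function of $X_C$ form a linear subspace. It is the whole space exactly when $X_A$ is a function of $X_C$. Remove the finitely many proper subspaces. Every admissible $X_C$ then determines $X_A$, and $A$ is admissible. A coarsest $C$ thus generates $\sigma(X_A)$, and $C\subseteq A$ by Definition 1. Any element of $A\setminus C$ is a function of the other covariates. ■

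**Corollary 8** *Assume (A.1–A.3). Generically, Algorithm A has the following properties, whatever the order of deletion.*

*(a) $Q_j$ is unbiased for $E(Y_j)$, $Q_0$ is unbiased for the effect on the treated, and $Q$ is unbiased for the average effect. In each case, every proper subset is biased.*

*(b) Under (A.4), $(Q_0,Q_1)$ is the only pair $(S_0,S_1)$ with $S_j\subseteq Q_j$ that is unbiased for the average effect.*

*(c) Suppose that the law of $X_A$ has the same null sets as a product of probability measures. Then $S\subseteq A$ is unbiased for $E(Y_j)$ exactly when $S\supseteq Q_j$. It is unbiased for the average effect exactly when $S\supseteq Q_0\cup Q_1=Q$. In particular, the outputs are unique.*

**Proof.** By Proposition 7, the regression in Step 2 is $m_j$. The property $r_j(S)=0$ holds at the output and is inherited by supersets. If $i$ was retained, the property failed for a set containing $Q_j\setminus\{i\}$. It therefore fails for every proper subset of $Q_j$. The same reasoning applies to $Q$. Now (a) and (b) follow from Theorem 6 and (1).

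For (c), suppose that $m_j$ is a function of $X_S$ and also of $X_{S'}$. Integrate $\arctan m_j$ over the coordinates outside $S$ under the product measure. This leaves it unchanged and exhibits it as a function of $X_{S\cap S'}$. So the sets with $r_j(S)=0$ have a least element, which must be $Q_j$. Apply Theorem 6. ■

The algorithm in its original form, with conditional independence in Step 2, is covered as well.

**Corollary 9** *Assume (A.1) and (A.3). Generically, the following are equivalent for every $S\subseteq A$:*

*(a) $Y_j\perp\!\!\!\perp X_A\mid X_S,T=j$;*

*(b) $Y_j\perp\!\!\!\perp T\mid X_S$;*

*(c) $E\{P(Y_j\le y\mid T=j,X_S)\}=P(Y_j\le y)$ for all $y$.*

**Proof.** The conditional law of $Y_j$ given $(T,X_A)$ depends on neither $T$ nor $\theta$. The law of $X_A$ in arm $j$ has the same null sets as in the population. So (a) says that this conditional law is a function of $X_S$, which implies (b). Clearly (b) implies (c).

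If (a) fails, choose $y$ such that $P(Y_j\le y\mid X_A)$ is not a function of $X_S$. Theorem 6(i), applied to the indicator of $Y_j\le y$, shows that (c) fails generically. ■

### 4.3 Starting from the outcome

For Algorithm B we vary the outcome regression instead. The bias is linear in that regression, so the argument of Bierens suffices.

**Proposition 10** *Assume (A.1). Fix $j$ and a law of $(X,T)$ with propensity score bounded away from 0 and 1. Let $E(Y_j\mid X)=G(u+\eta\cdot\phi)$, where $G$ is $\Lambda$ or $\exp$ and $\phi$ is a system of regressors on a set $B$. Generically in $(u,\eta)$, the output $Z_j$ of Algorithm B is unbiased for $E(Y_j)$, and all its proper subsets are biased.*

**Proof.** The proof of Proposition 7 applies to Step 1, with $B$ in place of $A$. For $S\subseteq B$,
$$b_j(S)=E\{W_S\,G(u+\eta\cdot\phi)\},\qquad W_S=\frac{P(T=j\mid X_B)}{P(T=j\mid X_S)}-1 .$$
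Here $W_S$ is bounded, so the bias is continuous in $(u,\eta)$ and analytic in $u$. Suppose that it vanishes on a set of positive measure. Then it vanishes for all $u$ on a set of $\eta$ of positive measure. Multiplying by $e^{-u}$ and letting $u\to-\infty$ gives $E(W_Se^{\eta\cdot\phi})=0$ there, so $W_S=0$ by Lemma 2. Step 2 returns a minimal set with $W_S=0$, and the claim follows. ■

## 5 Practical implications

### 5.1 Comparing two sets

Covariates are often chosen by checking whether the estimate changes when one is added or removed (Mickey & Greenland 1989). Two sets might, however, agree on a wrong value. For a known DAG, Pearl & Paz (2014) characterized the pairs of sets that agree in all compatible distributions. We obtain a counterpart for a fixed population with no graph, under the following assumption.

(A.5) For each $i\in A$, the conditional law of $X_i$ given $X_{A\setminus\{i\}}$ is almost surely not a point mass.

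**Theorem 11** *Assume (A.1–A.5). Generically, if $S,S'\subseteq A$ are different and $\mu_j(S)=\mu_j(S')$, then both values equal $E(Y_j)$. In particular, two different subsets of $A$ give the same effect on the treated only if both are unbiased for it.*

**Proof.** Remove the zero sets of those differences $b_j(S)-b_j(S')$ that are not identically zero. These sets are closed and null by analyticity.

Suppose now that $b_j(S)\equiv b_j(S')$. Exchanging the sets if necessary, pick $i\in S'\setminus S$. Lemma 5(a) gives $\mathcal D_ib_j(S)\equiv0$. By (A.5), $X_i$ is non-constant in almost every stratum of $S$. Lemma 5(b) gives $r_j(S)=0$, so both biases vanish. The last claim follows from (1). ■

Under these assumptions, if adding a single predictor of the treatment to $S$ leaves the adjusted effect on the treated exactly unchanged, then $S$ was already unbiased.

### 5.2 The size of the bias

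A null set can have a large neighbourhood, as Uhler, Raskutti, Bühlmann & Yu (2013) showed for faithfulness. Choo, Squires, Bhattacharyya & Sontag (2024) bound from above the bias caused by reducing a set of discrete covariates. Here we bound the bias from below when a polynomial regression would detect the omission.

**Theorem 12** *Assume (A.1) and (A.3), with $|Y_j|\le1$ and $|\phi_l|\le1$ for all $l$. Let $S\subseteq A$, and suppose that $|E\{r_j(S)q\}|\ge\gamma>0$ for a monomial $q$ in $\phi$ of degree at most $L$. Draw $\theta$ uniformly from $\Theta=\{\|\theta\|_1\le\rho\}$, where $\rho\ge1$. For $0<\delta<1$, with probability at least $1-\delta$,*
$$|b_j(S)|\ge\Big(\frac{\delta}{C(d+1)}\Big)^{C\log(3/\gamma)},$$
*where $C$ depends only on $L$ and $\rho$.*

**Proof.** Positive constants $c,C$ depend only on $L,\rho$ and may change between lines. By symmetry take $j=1$, and write $b(\theta)=b_1(S)$ and $r=r_1(S)$. We have $|r|\le2$ and $\gamma\le E|r|\le1$. By (4), $b$ is holomorphic and $|b|\le4$ on $\{\|\operatorname{Im}\theta\|_1<\pi/3\}$.

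*Step 1: one point with a large bias.* Write $q=x_1\cdots x_n$, with $1\le n\le L$ and each $x_i$ a component of $\phi$. The polarization identity
$$q=\frac1{2^nn!}\sum_{\epsilon\in\{-1,1\}^n}\epsilon_1\cdots\epsilon_n\Big(\sum_i\epsilon_ix_i\Big)^n$$
provides $V=v\cdot\phi$ with $\|v\|_1\le1$ and $|E(rV^n)|\ge c\gamma$.

Put $f(u,t)=b(u,tv)$ and $\kappa=1-\Lambda(u)$. Then
$$f(u,t)=E\Big\{\frac{rG}{E(G\mid X_S)}\Big\},\qquad G=\frac1{1+\kappa(e^{-tV}-1)} .$$
In the expansion of $G$, each factor $\kappa$ carries at least one factor $t$. Hence $\partial_t^nf(u,0)$ is a polynomial in $\kappa$ of degree at most $n$. Since $E(r\mid X_S)=0$, its linear coefficient is $\pm E(rV^n)$. All norms on polynomials of degree at most $L$ are equivalent, so $|\partial_t^nf(u,0)|\ge c\gamma$ for some $|u|\le1/3$.

Cauchy's estimate gives $|\partial_t^{n+1}f|\le C$ for real $t$. Let $\tau\le1/(3n)$ be a sufficiently small constant multiple of $\gamma$. The $n$th forward difference of $f(u,\cdot)$ at 0 with step $\tau$ then has modulus at least $c\gamma\tau^n$. Thus some interior point $\theta^*$ of $\Theta$ satisfies $|b(\theta^*)|\ge c\gamma^{L+1}$.

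*Step 2: rays from that point.* We combine a standard estimate of Cartan type (Levin 1996) with a reduction to rays as in Brudnyi & Ganzburg (1973). Fix $\xi\in\partial\Theta$. The function $s\mapsto b\{\theta^*+s(\xi-\theta^*)\}/4$ is holomorphic and bounded by 1 on $|\operatorname{Im}s|<\pi/(6\rho)$. The substitution $w=\tanh(3\rho s/2)$ turns it into a function $F$ on the unit disc, and maps $[0,1]$ onto $[0,w_0]$ with $w_0<1$. We have $|F(0)|\ge e^{-\lambda}$, where $\lambda=C\log(3/\gamma)\ge1$.

Let $a_1,\dots,a_m$ be the zeros of $F$ in $|w|\le w_1=(1+w_0)/2$, with multiplicity. Write
$$F(w)=F_1(w)\prod_{i=1}^m\frac{w-a_i}{1-\bar a_iw}.$$
The maximum principle gives $|F_1|\le1$. Hence $e^{-\lambda}\le w_1^m$, so $m\le C\lambda$. The function $-\log|F_1|$ is non-negative and harmonic on $|w|<w_1$, and is at most $\lambda$ at 0. Harnack's inequality gives
$$|F(w)|\ge e^{-C\lambda}\prod_{i=1}^m\frac{|w-a_i|}2,\qquad 0\le w\le w_0 .$$

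Choose an integer $N\le C\lambda$, the same for all $\xi$, with $N\ge\max(m,\lambda)$. The inequality between arithmetic and geometric means gives
$$|F(w)|^{-1/(2N)}\le C\Big\{1+\frac1N\sum_{i=1}^m|w-a_i|^{-1/2}\Big\}.$$
The integral of the right side over $[0,w_0]$ is at most $C$, and $ds/dw\le C$ there.

A uniform point of $\Theta$ has the form $\theta^*+s(\xi-\theta^*)$, where $s$ is independent of $\xi$ and has density $(d+1)s^d\le d+1$. Therefore $E\{|b(\theta)|^{-1/(2N)}\}\le C(d+1)$. Markov's inequality completes the proof. ■

## 6 Chain graphs and examples

### 6.1 Chain graphs

The results above place no graphical restriction on the covariates. De Luna & Waernbaum (2005, Section 7) conjectured that their purely graphical statements extend to chain graphs. For separation defined by moralization (Lauritzen 1996), this has an elementary proof.

**Proposition 13** *Consider a chain graph on the covariates, $T$ and $Y_j$, in which all edges at $T$ and $Y_j$ are arrows into them from covariates. Let $A$ be the set of parents of $T$. There is a set $Q\subseteq A$ such that, for $S\subseteq A$, the following are equivalent: $S\supseteq Q$; $S$ separates $Y_j$ from $T$; $S$ separates $Y_j$ from $A\setminus S$. The same holds with $T$ and $Y_j$ exchanged.*

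**Proof.** Let $\mathcal H$ be the moral graph of the smallest ancestral set containing $Y_j$ and $A$. The third statement refers to separation in $\mathcal H$. The second refers to the graph $\mathcal H^+$ obtained by adding $T$ and joining all pairs in $A\cup\{T\}$.

Let $Q$ consist of the nodes of $A$ that can be reached from $Y_j$ in $\mathcal H$ without meeting another node of $A$. Every path from $Y_j$ to $A$ in $\mathcal H$, or to $T$ in $\mathcal H^+$, first meets $A$ in $Q$. So $S\supseteq Q$ gives both separations. If $q\in Q\setminus S$, its defining path avoids $S$ and extends to $T$, so both separations fail. The hypotheses are symmetric in $T$ and $Y_j$. ■

### 6.2 The role of the assumptions

In the examples, $\varepsilon$ is standard normal and independent of $(X,T)$.

**Example 14** *(Faithfulness does not prevent cancellation.)* Let $X$ be uniform on $\{-1,0,1\}$. Let $Y_0=Y_1=X+\varepsilon$ and $P(T=1\mid X)=\Lambda(u+\eta_1X+\eta_2X^2)$. Take $\eta_1=0$ and $\eta_2\ne0$.

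The law is faithful to $T\leftarrow X\rightarrow Y_j$. In particular, $Y_j$ and $T$ are dependent, because $E(Y_j^2\mid T)$ varies with $T$. So $\{X\}$ is a minimal set for unconfoundedness. Yet $E(Y_j\mid T)=0$, and the empty set is unbiased. The exceptional set in Theorem 6 can thus be non-empty, and the main effect cannot be left out of Definition 1.

**Example 15** *(The intercept is needed.)* Take the same $X$, with $Y_j=X^2+\varepsilon$ and propensity score $\Lambda(\eta X)$. Then $P(T=1\mid X^2)=1/2$. The empty set is unbiased for every $\eta$, although $m_j$ is not constant.

**Example 16** *(Sets outside $A$.)* Let $X_1,X_2$ be independent uniform signs, $A=\{1\}$ and $Y_j=X_1X_2+\varepsilon$. The two strata of $X_2$ have opposite biases for every $\theta$. So $\{2\}$ is always unbiased, although $X_1$ predicts $Y_j$ given $X_2$. Cancellation can persist when the stratifying covariate has no free coefficient in the assignment model.

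## 7 Discussion

Under generic logistic assignment, the two-step procedure returns a set from which nothing can be removed without biasing the treatment effect. This requires no graph for the covariates and no genericity of the outcome distribution.

The results have limits. They concern population quantities, and unconfoundedness given all covariates remains an assumption. They compare subsets of the set found in Step 1, so a smaller unbiased set may exist elsewhere.

Our theorem also does not contain that of Guo et al. (2022). Unobserved causes of the treatment can tie the propensity score to the covariate distribution and place it in the exceptional set. This happens in $T\leftarrow U\rightarrow X_1\leftarrow X_2\rightarrow Y_j$ with $U$ unobserved, where two steps retain $X_2$ although no adjustment is needed. Their iterated procedure covers such laws under faithfulness.

We have not determined whether Theorem 6(iii) holds without (A.4), nor whether Theorems 11 and 12 extend from the effect on the treated to the average effect.
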